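# Safe Online Convex Optimization with Growing Constraint Sets: An Arcsine Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider online convex optimization under an unknown constraint set that can only grow, where the constraint functions are smooth and strongly convex with condition number $\kappa$. Existing guarantees for this setting depend on the path length of the optimal actions, and we ask how much path length the growth alone can cause. For a fixed convex cost, the worst case is $T^{1-\frac{1}{\pi}\arcsin(1/\sqrt{\kappa})}$, up to a logarithmic factor. The same rate is the minimax regret for adversarial costs against the best fixed convex preference over actions. We attain it with first-order feedback and no constraint violation. The logarithmic factor disappears when the constraint functions decrease pointwise. Our upper bounds are dimension-free, and our lower bounds approach the same exponent in dimensions that do not depend on $T$.**

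## I. Introduction

In online convex optimization (OCO) [1], a player repeatedly commits to an action and then pays a convex cost selected by an adversary. In safe OCO, every action must also satisfy an unknown constraint. Hutchinson and Alizadeh [2] obtained $\mathcal{O}(\sqrt T)$ regret when the constraint function is smooth and strongly convex and the player sees its value and gradient at the played actions. They also considered constraint sets that grow, $\mathcal G_1\subseteq\dots\subseteq\mathcal G_T$. For that setting they proved $\mathcal O(\sqrt{T(1+P_T)})$ dynamic regret, where $P_T$ is the path length of the optimal actions.

In this setting the optimal action moves even if the cost does not, which raises a question that appears not to have been asked. *For a fixed cost, how far can the growth of the constraint set drive the optimal action?* One might expect a bounded distance, since the sets only move outward and have bounded room to do so. One might instead expect a distance linear in $T$, since neither their speed nor the dimension is limited. We show that, up to a logarithmic factor, the answer is

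$$T^{1-\alpha/2},\qquad \alpha=\alpha(\kappa):=\frac2\pi\arcsin\frac1{\sqrt\kappa}\in(0,1). \tag{1}$$

The condition number $\kappa$, which is only a constant factor in [2], therefore determines the exponent:

| $\kappa$ | $\to1$ | $4/3$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|
| $1-\alpha/2$ | $\to 1/2$ | $2/3$ | $3/4$ | $5/6$ | $\to1$ |

This result also gives a regret guarantee that needs no variation budget. A fixed action is a weak benchmark here, because it must lie in $\mathcal G_1$. We instead compete with every fixed convex *preference*, that is, with a competitor who ranks the actions once and always plays the best one that is currently safe. We show that (1) is the minimax regret against this class, again up to a logarithmic factor. Path length bounds do not give this rate. Even with our estimate of $P_T$, the bound $\sqrt{T(1+P_T)}$ has exponent $1-\alpha/4$, which for $\kappa=2$ is $7/8$ rather than $3/4$.

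### A. Related work

Safe OCO with a fixed constraint has been studied for linear [3], smooth and strongly convex [2], and nonsmooth [4] constraint functions. For changing constraints, [5] ensures zero violation when the change is slow, with regret that depends on the variation of the costs and constraints. We make no assumption on either variation. Unlike [2], we also need no feedback on the next round's constraint.

Our benchmark is the convex analogue of the best ordering in the sleeping experts problem [6]. The rate $\sqrt{T(1+P_T)}$ is optimal when comparators are restricted only by their path length [7]. Other measures of comparator regularity have been treated with wavelets [8] and kernels [9] in unconstrained problems. Our Lemma 4 is in that spirit, but applies to an algorithm that is safe by construction.

Paths through nested convex sets have been studied for steepest descent [10] and convex body chasing [11], [12]. Those paths come from projection or are designed to be short, while ours are dictated by a cost function. The closest phenomenon that we know of is due to Antonelli and Young [13], who construct vertical curves in the Heisenberg group with Hausdorff dimension above two. Inequality (8) below is a cone condition of the kind that defines such curves. We are not aware of an earlier sharp exponent, or of an earlier sublinear dimension-free bound on $P_T$ in our setting.

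We borrow several tools: interpolation of smooth strongly convex functions [14], fractional difference weights [15], mixing past iterates [16], projection onto inner balls [17], helices in Hilbert space [18], and Afriat's construction of a utility function [19].

### B. Paper organization

Section II states the problem and Section III gives the algorithm. We bound the path length in Section IV and the regret in Section V. Section VI gives the lower bounds, and Section VII concludes.

### C. Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, $\Pi$ for projection, and $z^*$ for the conjugate transpose. When indices $s<t$ are clear, $\Delta u:=u_t-u_s$, and likewise for other sequences. For a sequence on $\mathbb Z$, we put $\hat z(\omega)=\sum_tz_te^{it\omega}$. An integral without limits is an average over $\omega\in[-\pi,\pi]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between lines.

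## II. Problem setup

Let $\mathcal X\subseteq\mathbb R^d$ be a known closed convex set. An adversary chooses differentiable convex costs $f_t$ and constraint functions $g_t:\mathbb R^d\to\mathbb R$. We write $\mathcal G_t=\{x:g_t(x)\le0\}$ and $\mathcal Y_t=\mathcal X\cap\mathcal G_t$. In round $t\in[T]$, the player:

1) chooses $x_t$, which must belong to $\mathcal Y_t$,
2) pays $f_t(x_t)$,
3) observes $\nabla f_t(x_t)$, $g_t(x_t)$ and $\nabla g_t(x_t)$.

*Assumption 1 (Bounded gradients):* Each cost satisfies $\|\nabla f_t\|\le G$ on $\mathcal X$.

*Assumption 2 (Bounded, growing sets):* We have $\mathcal G_1\subseteq\dots\subseteq\mathcal G_T$, and $\mathcal G_T$ has diameter at most $D$.

*Assumption 3 (Initial feasible point):* The origin belongs to $\mathcal Y_1$.

*Assumption 4 (Smooth and strongly convex constraints):* Each $g_t$ is $L$-smooth and $M$-strongly convex on $\mathbb R^d$, and $\kappa:=L/M>1$.

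These follow [2, Section V], except that we require regularity on $\mathbb R^d$ and bound the size of $\mathcal G_T$ rather than $\mathcal X$. Without such a bound, the sets could be arbitrarily close to half-spaces on $\mathcal X$.

*Definition 1:* A *preference* is a convex function $h:\mathcal X\to\mathbb R$ that has a unique minimizer $u_t=u_t(h)$ on each $\mathcal Y_t$. Its path length and the player's *preference regret* are

$$P_T(h):=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|,\qquad R_T^p:=\sup_h\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t(h))\big).$$

If every cost equals $h$, then $P_T(h)$ is the path length in [2, Theorem 2]. If the constraint is fixed, then $R_T^p$ is the static regret.

Throughout, we set $\Lambda:=1$ if $g_1\ge\dots\ge g_T$ is assumed to hold pointwise, and $\Lambda:=\log(eT)$ otherwise.

## III. Algorithm

Algorithm 1 takes gradient steps within the pessimistic set of [2],

$$\mathcal Y_t^p:=\Big\{x\in\mathcal X: g_t(x_t)+\nabla g_t(x_t)^\top(x-x_t)+\tfrac L2\|x-x_t\|^2\le0\Big\}\subseteq\mathcal Y_t .$$

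It plays a heavy-tailed average of the results of all earlier steps, so that it can follow a comparator that moves on every time scale. For $\beta\in(0,1)$, the weights are

$$p_k:=\frac\beta k\prod_{j=1}^{k-1}\Big(1-\frac\beta j\Big),\qquad k\ge1 .$$

These are the Taylor coefficients of $1-(1-z)^\beta$. They are positive and sum to one.

> **Algorithm 1:** Long-Memory Online Gradient Descent
>
> **Input:** $\mathcal X,\eta,\beta,L$.
>
> **for** $t=1$ **to** $T$ **do**
> 1. Play $x_t=\sum_{k=1}^{t-1}p_kz_{t-k}$, where the empty sum is $\mathbf 0$.
> 2. Observe $\nabla f_t(x_t),g_t(x_t),\nabla g_t(x_t)$ and form $\mathcal Y_t^p$.
> 3. Set $z_t=\Pi_{\mathcal Y_t^p}(x_t-\eta\nabla f_t(x_t))$.

Safety follows by induction. If $z_s\in\mathcal Y_s$ for all $s<t$, then $x_t$ is a convex combination of $\mathbf 0,z_1,\dots,z_{t-1}\in\mathcal Y_t$, so $x_t\in\mathcal Y_t$. Then $\mathcal Y_t^p$ contains $x_t$, so $z_t$ is well defined and lies in $\mathcal Y_t$.

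We will use the following facts about the weights. Since $1-x\le e^{-x}$,

$$p_k\le\beta k^{-1-\beta},\qquad\text{and hence}\qquad\sum_kp_k\min(k,N)\le\frac{N^{1-\beta}}{1-\beta}. \tag{2}$$

Let $\Psi(\omega):=\sum_kp_k(1-e^{ik\omega})=(1-e^{i\omega})^\beta$. For $0<|\omega|\le\pi$ and $\vartheta:=(\pi-|\omega|)/2$,

$$|\Psi|=|1-e^{i\omega}|^\beta=(2\cos\vartheta)^\beta,\qquad|\arg\Psi|=\beta\vartheta. \tag{3}$$

For a finitely supported sequence $\zeta_t\in\mathbb C^d$, Parseval's identity gives

$$\begin{aligned}
\sum_kp_k\sum_{t\in\mathbb Z}\|\zeta_{t+k}-\zeta_t\|^2&=2\int\operatorname{Re}\Psi\,\|\hat\zeta\|^2,\\
\sum_kp_k\sum_{t\in\mathbb Z}\operatorname{Im}(\zeta_t^*\zeta_{t+k})&=\int\operatorname{Im}\Psi\,\|\hat\zeta\|^2 .
\end{aligned}\tag{4}$$

## IV. Path length analysis

This section bounds the movement that growth of the constraint set can cause.

***Theorem 1:*** Let Assumptions 2, 3 and 4 hold. In every dimension, every preference $h$ satisfies

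$$\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|^2\le CD^2\Lambda^\alpha T^{1-\alpha}.$$

By Cauchy–Schwarz, it follows that $P_T(h)\le CD\Lambda^{\alpha/2}T^{1-\alpha/2}$.

### A. Supporting lemmas

The first lemma shows that the path never returns behind an earlier tangent plane.

***Lemma 1:*** If $s<t$ and $u_s\ne u_t$, then $g_s(u_s)=0$ and $\nabla g_s(u_s)^\top(u_t-u_s)\ge0$.

*Proof:* Since $\mathcal Y_s\subseteq\mathcal Y_t$, we have $h(u_t)\le h(u_s)$. Every $v\ne u_s$ on the segment between $u_s$ and $u_t$ thus lies in $\mathcal X$ and has $h(v)\le h(u_s)$. Uniqueness of the minimizer forces $g_s(v)>0$. Letting $v\to u_s$ gives both claims. ∎

Next, we isolate the inequalities that relate two rounds. Put

$$\chi:=\sqrt{\kappa-1}=\cot(\pi\alpha/2).$$

*Definition 2:* A sequence of pairs of vectors $(u_t,a_t)_{t\in[N]}$ is a *$\kappa$-chain* if, for all $s<t$, we have $A_{st}:=a_s^\top\Delta u\ge0$ and

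$$\|\Delta u-\Delta a\|^2+\chi^2\|\Delta a\|^2\le2\chi^2a_t^\top\Delta u. \tag{5}$$

Expanding the squares shows that (5) is equivalent to

$$\|(u_t-\kappa a_t)-(u_s-a_s)\|^2\le(\kappa-1)\big(\kappa\|a_t\|^2-\|a_s\|^2\big). \tag{6}$$

To interpret this, define the pessimistic and optimistic models

$$q_t^p(x):=a_t^\top(x-u_t)+\tfrac12\|x-u_t\|^2,\qquad q_t^o(x):=a_t^\top(x-u_t)+\tfrac1{2\kappa}\|x-u_t\|^2.$$

The minimum of $q_s^p-q_t^o$ equals the slack in (6) divided by $2(\kappa-1)$. Therefore (5) is also equivalent to

$$q_t^o\le q_s^p\quad\text{everywhere}. \tag{7}$$

The next lemma is the source of the exponent. We sum (5) over all pairs of rounds with the weights $p_{t-s}$. The value $\beta=\alpha$ is the largest for which the resulting quadratic form is nonnegative.

***Lemma 2:*** There is a continuous function $K$ on $(1,\infty)$ such that every $\kappa$-chain with $\|u_t\|,\|a_t\|\le\rho$ satisfies

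$$\sum_{t=1}^{N-1}\big(\|u_{t+1}-u_t\|^2+\|a_{t+1}-a_t\|^2+A_{t,t+1}\big)\le K(\kappa)\rho^2N^{1-\alpha(\kappa)}.$$

*Proof:* Let $\zeta_t:=(u_t-a_t)+i\chi a_t\in\mathbb C^d$ for $t\in[N]$, and $\zeta_t:=0$ otherwise. Put $\phi_t:=a_t^\top u_t$ and

$$Q_{st}:=\|\zeta_t-\zeta_s\|^2+2\chi\operatorname{Im}(\zeta_s^*\zeta_t).$$

For $s<t$ in $[N]$, the left side of (5) is $\|\Delta\zeta\|^2$. Also, $\operatorname{Im}(\zeta_s^*\zeta_t)=\chi(a_t^\top u_s-a_s^\top u_t)$, so

$$(a_s+a_t)^\top\Delta u=\phi_t-\phi_s-\chi^{-1}\operatorname{Im}(\zeta_s^*\zeta_t).$$

Adding $2\chi^2A_{st}$ to both sides of (5) therefore gives

$$Q_{st}+2\chi^2A_{st}\le2\chi^2(\phi_t-\phi_s). \tag{8}$$

Take $\beta=\alpha$, multiply (8) by $p_{t-s}$, and sum. For each lag $k=t-s$, the differences $\phi_t-\phi_s$ telescope to at most $2\rho^2\min(k,N)$. There are $2\min(k,N)$ further pairs at lag $k$ with exactly one index in $[N]$, and each has $Q_{st}\le(4+\chi^2)\rho^2$. We include these pairs and drop the nonnegative terms $A_{st}$ with $t>s+1$. By (2) and $p_1=\alpha$,

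$$\sum_{s<t,\ s,t\in\mathbb Z}p_{t-s}Q_{st}+2\chi^2\alpha\sum_{t<N}A_{t,t+1}\le\frac{8\kappa\rho^2N^{1-\alpha}}{1-\alpha}. \tag{9}$$

By (4), the first sum equals $2\int(\operatorname{Re}\Psi+\chi\operatorname{Im}\Psi)\|\hat\zeta\|^2$. Moreover,

$$\begin{aligned}
\operatorname{Re}\Psi-\chi|\operatorname{Im}\Psi|&=|\Psi|\big(\cos\alpha\vartheta-\cot(\pi\alpha/2)\sin\alpha\vartheta\big)&&\text{(a)}\\
&=|\Psi|\,\frac{\sin(\alpha|\omega|/2)}{\sin(\alpha\pi/2)}\\
&\ge|1-e^{i\omega}|^\alpha\,|\omega|/\pi&&\text{(b)}\\
&\ge|1-e^{i\omega}|^2/(2\pi),&&\text{(c)}
\end{aligned}$$

where (a) is (3), (b) uses concavity of the sine, and (c) uses $|1-e^{i\omega}|\le\min(2,|\omega|)$.

The first sum in (9) is thus at least $\frac1\pi\sum_t\|\zeta_{t+1}-\zeta_t\|^2$. The lemma follows because $\|\Delta a\|\le\|\Delta\zeta\|/\chi$ and $\|\Delta u\|\le(1+1/\chi)\|\Delta\zeta\|$. ∎

### B. Proof of Theorem 1

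*Proof:* We may assume that the path is not constant. Let $N$ be the last index with $u_N\ne u_{N+1}$. For $t\le N$, put $a_t:=\nabla g_t(u_t)/L$ and $r_t:=\|a_t\|$. Each such $u_t$ differs from some later point, so Lemma 1 gives $g_t(u_t)=0$, as well as $A_{st}\ge0$ for $s<t\le N$. Assumption 4 then gives $Lq_t^o\le g_t\le Lq_t^p$, so

$$\mathbb B(u_t-a_t,r_t)\subseteq\mathcal G_t\subseteq\mathbb B(u_t-\kappa a_t,\kappa r_t). \tag{10}$$

In particular, $r_t\le D/2$ and $\mathcal G_t$ has diameter at most $2\kappa r_t$.

*Decreasing functions.* If $g_1\ge\dots\ge g_T$, then $Lq_t^o\le g_t\le g_s\le Lq_s^p$ for $s<t\le N$. By (7), the pairs $(u_t,a_t)$ form a $\kappa$-chain. Lemma 2 with $\rho=D$ proves the theorem in this case, since the remaining step contributes at most $D^2$.

*General case.* We group the rounds by gradient norm. Let

$$\epsilon:=1/\log(eT),\quad\kappa':=(1+\epsilon)\kappa,\quad\rho_j:=D(1+\epsilon)^{-j},\quad J:=\Big\lceil\frac{\log T}{\log(1+\epsilon)}\Big\rceil.$$

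For $j\in[J]$, let $I_j:=\{t\le N:\rho_j\le r_t<(1+\epsilon)\rho_j\}$. The remaining indices form a class $I_0$, on which $r_t<D/T$. We charge $\|u_{s+1}-u_s\|^2$ to the index $s$.

The last indices of the classes are charged at most $(J+1)D^2$ in total. Any other $s\in I_0$ has a later $t\in I_0$ with $u_s,u_{s+1}\in\mathcal G_t$, so its charge is at most $(2\kappa D/T)^2$. Since $J=\mathcal O(\log^2(eT))$ and $\alpha<1$, these charges sum to at most $CD^2T^{1-\alpha}$.

Now fix $j\ge1$, and put $b_t:=\rho_ja_t/r_t$ for $t\in I_j$. Shrinking the inner ball and enlarging the outer ball in (10), keeping both tangent at $u_t$, gives

$$\mathbb B(u_t-b_t,\rho_j)\subseteq\mathcal G_t\subseteq\mathbb B(u_t-\kappa'b_t,\kappa'\rho_j).$$

For $s<t$ in $I_j$, the inner ball of round $s$ lies in the outer ball of round $t$. Their centers are thus within $(\kappa'-1)\rho_j$ of each other, which is (6) for $\kappa'$. Hence $(u_t,b_t)_{t\in I_j}$ is a $\kappa'$-chain. Its vectors have norm at most $2\kappa'\rho_j$, because $\mathbf 0\in\mathcal G_t$.

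Let $s<t$ be consecutive elements of $I_j$, and let $v:=u_{s+1}$. The point $v$ lies in the outer ball of round $t$, and $b_s^\top(v-u_s)\ge0$ by Lemma 1. Therefore

$$\|u_t-v\|^2\le2\kappa'b_t^\top(u_t-v)\le2\kappa'\big(\|\Delta b\|\,\|u_t-v\|+b_s^\top\Delta u\big).$$

This implies $\|u_t-v\|^2\le4\kappa'^2\|\Delta b\|^2+4\kappa'b_s^\top\Delta u$, and so

$$\|u_{s+1}-u_s\|^2\le8\kappa'^2\big(\|\Delta u\|^2+\|\Delta b\|^2+b_s^\top\Delta u\big).$$

By Lemma 2 and $\kappa'\in[\kappa,2\kappa]$, the remaining charges to $I_j$ total at most $C\rho_j^2|I_j|^{1-\alpha(\kappa')}$. Since $\alpha(\kappa')\ge\alpha-C\epsilon$ and $T^\epsilon\le e$, this is at most $C\rho_j^2|I_j|^{1-\alpha}$. Hölder's inequality finishes the proof:

$$\sum_{j\ge1}\rho_j^2|I_j|^{1-\alpha}\le\Big(\sum_{j\ge1}\rho_j^{2/\alpha}\Big)^\alpha T^{1-\alpha}\le D^2\epsilon^{-\alpha}T^{1-\alpha}.\qquad∎$$

## V. Regret analysis

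Theorem 1 applies to every subsequence of rounds, so it controls a preference on every time scale. Algorithm 1 exploits this to obtain regret of the same order as the path length bound.

***Theorem 2:*** Let Assumptions 1–4 hold. With $\beta=(1+\alpha)/2$ and $\eta=\frac DG(\Lambda/T)^{\alpha/2}$, Algorithm 1 plays $x_t\in\mathcal Y_t$ in every round and satisfies

$$R_T^p\le CDG\,\Lambda^{\alpha/2}\,T^{1-\alpha/2}.$$

### A. Supporting lemmas

The first lemma shows that a step within the pessimistic set competes with all of $\mathcal Y_t$. Its opening observation is taken from [2, Lemma 1].

***Lemma 3:*** For every $u\in\mathcal Y_t$,

$$\nabla f_t(x_t)^\top(x_t-u)\le\frac{\|x_t-u\|^2-\|z_t-u\|^2}{2\eta}+\frac\kappa2\eta G^2.$$

*Proof:* Let $v:=x_t+(u-x_t)/\kappa\in\mathcal X$. By strong convexity, the quadratic that defines $\mathcal Y_t^p$ is at most $(1-1/\kappa)g_t(x_t)+g_t(u)/\kappa\le0$ at $v$. Thus $v\in\mathcal Y_t^p$.

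With $y:=x_t-\eta\nabla f_t(x_t)$, the projection satisfies $(y-z_t)^\top(v-z_t)\le0$. Multiplying by $\kappa$ and rearranging,

$$(y-z_t)^\top(u-z_t)\le(\kappa-1)(y-z_t)^\top(z_t-x_t)\le\tfrac{\kappa-1}4\|y-x_t\|^2.$$

It follows that

$$\|z_t-u\|^2\le\|y-u\|^2+2(y-z_t)^\top(u-z_t)\le\|y-u\|^2+\tfrac{\kappa-1}2\eta^2G^2.$$

Expanding $\|y-u\|^2$ gives the claim. ∎

The second lemma replaces the usual telescoping sum.

***Lemma 4:*** Extend any sequence $u_1,\dots,u_T$ by zero to $\mathbb Z$, and let $V_k:=\sum_{t\in\mathbb Z}\|u_{t+k}-u_t\|^2$. Then

$$\sum_{t=1}^T\big(\|x_t-u_t\|^2-\|z_t-u_t\|^2\big)\le\frac1{2(1-\beta)^2}\sum_kp_kV_k.$$

*Proof:* Extend $z$ by zero, and define $x_t=\sum_kp_kz_{t-k}$ for all $t\in\mathbb Z$. Then $\hat x=(1-\Psi)\hat z$. The summands with $t\notin[T]$ are nonnegative, so the left side is at most $\int(\|\hat x-\hat u\|^2-\|\hat z-\hat u\|^2)$.

Concavity of the cosine and the weighted AM–GM inequality give

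$$\cos\beta\vartheta\ge\beta\cos\vartheta+1-\beta,\qquad(2\cos\vartheta)^\beta\le2\beta\cos\vartheta+1-\beta.$$

By (3), both $\operatorname{Re}\Psi$ and $2\operatorname{Re}\Psi-|\Psi|^2$ are therefore at least $(1-\beta)|\Psi|$. Hence

$$\begin{aligned}
\|\hat x-\hat u\|^2-\|\hat z-\hat u\|^2&=-(2\operatorname{Re}\Psi-|\Psi|^2)\|\hat z\|^2+2\operatorname{Re}(\Psi\hat u^*\hat z)\\
&\le|\Psi|\big(2\|\hat u\|\|\hat z\|-(1-\beta)\|\hat z\|^2\big)\\
&\le\frac{|\Psi|\,\|\hat u\|^2}{1-\beta}\le\frac{\operatorname{Re}\Psi\,\|\hat u\|^2}{(1-\beta)^2}.
\end{aligned}$$

Integrating and applying (4) proves the lemma. ∎

### B. Proof of Theorem 2

*Proof:* Safety was shown in Section III. Fix a preference with path $(u_t)$.

For $k\le T$, split $[T]$ into residue classes modulo $k$. Each class has at most $2T/k$ rounds, and its constraints satisfy Assumptions 2–4. We apply Theorem 1 to each class and add $2D^2$ for its two endpoints:

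$$V_k\le k\big(CD^2\Lambda^\alpha(2T/k)^{1-\alpha}+2D^2\big)\le CD^2\Lambda^\alpha T^{1-\alpha}k^\alpha.$$

The final bound also holds for $k>T$, where $V_k\le2D^2T$.

Since $\beta>\alpha$, (2) gives $\sum_kp_kk^\alpha\le C$. Convexity of $f_t$ and Lemmas 3 and 4 now yield

$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)\le\frac{CD^2\Lambda^\alpha T^{1-\alpha}}\eta+\frac\kappa2\eta G^2T.$$

Substituting $\eta$ completes the proof. ∎

## VI. Lower bounds

We now show that the exponent is exact for every $\kappa$. The hard instances have decreasing constraint functions, so on that class Theorems 1 and 2 are tight up to constants.

***Theorem 3:*** Let $L>M>0$, $D,G>0$, $T\ge2$ and $d\ge2T+1$. There are functions $g_1\ge\dots\ge g_T$ that satisfy Assumptions 2–4 with $\mathcal X=\mathcal G_T$ and have the following properties.

1) Some smooth preference $h$ has $P_T(h)\ge cDT^{1-\alpha/2}$.
2) There are i.i.d. linear costs satisfying Assumption 1 for which every player has $\mathbb E R_T^p\ge cDGT^{1-\alpha/2}$. This holds even if the player knows all of the constraints in advance and may play anywhere in $\mathcal X$.

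The phenomenon does not require the dimension to grow with $T$. The following is proved in Appendix A.

***Theorem 4:*** For every $\alpha'\in(\alpha,1)$, there are $d$ and $c>0$, depending only on $\kappa$ and $\alpha'$, such that the conclusions of Theorem 3 hold in $\mathbb R^d$ for all $T\ge2$, with $\alpha'$ in place of $\alpha$.

### A. Supporting lemmas

We identify $\mathbb C^N$ with $\mathbb R^{2N}$ through $\langle x,y\rangle:=\operatorname{Re}(x^*y)$. Put $\xi:=1-i\chi$, so that $|\xi|=\sqrt\kappa$. The first lemma constructs a helix on which Lemma 2 is tight.

***Lemma 5:*** For every $N$, there are unit vectors $w_1,\dots,w_N\in\mathbb C^N$ such that $\langle w_s,\xi(w_t-w_s)\rangle\ge cN^{-\alpha}$ for all $s<t$.

*Proof:* Let $\Phi(x):=\operatorname{Re}(\xi(e^{ix}-1))=\chi\sin x-(1-\cos x)$. We use the classical integral

$$\int_0^\infty(e^{ix}-1)x^{-1-\alpha}dx=\Gamma(-\alpha)e^{-i\pi\alpha/2}.$$

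Since $\chi=\cot(\pi\alpha/2)$, it implies that $\int_0^\infty\Phi(k\omega)\omega^{-1-\alpha}d\omega=0$ for every $k\ge1$.

We truncate this integral at both ends. Integration by parts gives $|\int_4^\infty e^{ik\omega}\omega^{-1-\alpha}d\omega|\le2\cdot4^{-1-\alpha}$. Together with $\sqrt\kappa=1/\sin(\pi\alpha/2)\le1/\alpha$, this yields

$$\int_4^\infty\Phi(k\omega)\omega^{-1-\alpha}d\omega\le-4^{-\alpha}\Big(\frac1\alpha-\frac{\sqrt\kappa}2\Big)\le-\frac18.$$

Next, let $\omega_0:=\min(1,\chi)/N$ and $m_0:=3\omega_0^{-\alpha}/(1-\alpha)$. On $[0,\min(1,\chi)]$ we have $\chi x/3\le\Phi(x)\le\chi x$. So for $k\le N$,

$$\int_0^{\omega_0}\Phi(k\omega)\omega^{-1-\alpha}d\omega\le\frac{\chi k\omega_0^{1-\alpha}}{1-\alpha}\le m_0\Phi(k\omega_0).$$

Let $\mu$ be the measure with density $\omega^{-1-\alpha}$ on $[\omega_0,4]$ and an additional atom of mass $m_0$ at $\omega_0$. The estimates above give $\int_{[\omega_0,4]}\Phi(k\omega)\,d\mu\ge1/8$ for all $k\in[N]$. The total mass is $|\mu|\le CN^\alpha$.

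Let $w_t$ be the function $e^{it\omega}$ in $L^2(\mu/|\mu|)$. These unit vectors span a space of complex dimension at most $N$, and $\langle w_s,\xi(w_t-w_s)\rangle$ is the mean of $\Phi((t-s)\omega)$ under $\mu/|\mu|$. This mean is at least $1/(8|\mu|)$. ∎

The second lemma turns a chain with slack into constraints under which a preference can encode any sequence of signs.

***Lemma 6:*** Let $(u_t,a_t)_{t\in[T]}$ be a $\kappa$-chain in $\mathbb R^n$. Suppose that $\|a_t\|\le2$ and that $A_{st}\ge3\delta^2$ for all $s<t$, where $0<\delta\le1$. Then the conclusions of Theorem 3 hold in $\mathbb R^{n+1}$, with lower bounds $cD\delta T$ and $cDG\delta T$.

*Proof:* *Constraints.* Let $e_t$ be the closed convex envelope of

$$x\mapsto\min_{s\le t}\Big(q_s^p(x)-\tfrac1{2\kappa}\|x\|^2\Big).$$

The conjugate of $e_t$ is a maximum of quadratics with Hessian $(1-1/\kappa)^{-1}I$, so it is strongly convex with that modulus. Hence $e_t$ is $(1-1/\kappa)$-smooth. It follows that $\psi_t:=e_t+\frac1{2\kappa}\|\cdot\|^2$ is $1$-smooth, $1/\kappa$-strongly convex, and nonincreasing in $t$.

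The function $q_t^o-\frac1{2\kappa}\|\cdot\|^2$ is affine, and by (7) it lies below every term in the minimum. Thus $q_t^o\le\psi_t\le q_t^p$, which gives $\psi_t(u_t)=0$ and $\nabla\psi_t(u_t)=a_t$. On $\mathbb R^n\times\mathbb R$, define

$$g_t(x,y):=L\Big(\psi_t(x)+\tfrac12(y^2-\delta^2)\Big).$$

These functions are nonincreasing in $t$ and satisfy Assumption 4.

For any $\sigma\in\{-1,1\}^T$, put $v_t:=(u_t,\sigma_t\delta)$ and $b_t:=(a_t,\sigma_t\delta)$. Then $g_t(v_t)=0$ and $\nabla g_t(v_t)=Lb_t$. By (10), $\mathcal G_T$ has diameter at most $6\kappa$. Moreover,

$$b_s^\top(v_t-v_s)\ge A_{st}-2\delta^2\ge\delta^2\qquad(s<t). \tag{11}$$

*Preferences.* Following [19], let $B:=\max_{s,t}|b_t^\top(v_s-v_t)|$, choose $0<\varepsilon<\delta^2/(\delta^2+B)$, and set

$$\ell_t(v):=\varepsilon^t\big(\delta^2-b_t^\top(v-v_t)\big),\qquad h_0:=\max_t\ell_t.$$

For $t<s$, (11) gives $\ell_t(v_s)\le0$. For $t>s$, we have $\ell_t(v_s)\le\varepsilon^{s+1}(\delta^2+B)$. Both values are below $\ell_s(v_s)=\varepsilon^s\delta^2$, so $h_0=\ell_s$ near $v_s$.

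By strong convexity, $b_s^\top(v-v_s)<0$ for all $v\in\mathcal G_s\setminus\{v_s\}$. Hence $v_s$ is the unique minimizer of $h_0$ on $\mathcal G_s$. Convolving $h_0$ with a smooth symmetric density of small support gives a smooth convex $h\ge h_0$ with $h(v_s)=h_0(v_s)$ for all $s$. So for every $\sigma$, the sequence $(v_t)$ is the path of a smooth preference. The constraints do not depend on $\sigma$.

*Bounds.* Translate $(u_1,0)\in\mathcal G_1$ to the origin. Then replace $g_t$ by $\nu^2g_t(\cdot/\nu)$ with $\nu:=D/(6\kappa)$, so that Assumptions 2–4 hold.

Alternating signs give a path of length at least $2\nu\delta(T-1)$. For the regret, draw the signs independently and uniformly, and let $f_t(x,y):=-G\sigma_ty$. Every player has expected total cost zero, while the preference associated with $\sigma$ has total cost $-G\nu\delta T$. ∎

### B. Proof of Theorem 3

*Proof:* Apply Lemma 5 with $N=T$, and set $a_t:=w_t$ and $u_t:=\xi w_t$. Then $A_{st}\ge cT^{-\alpha}$. The left side of (5) equals $2\chi^2\|\Delta w\|^2$, and the right side equals $2\chi^2(\|\Delta w\|^2+A_{st})$. This is therefore a $\kappa$-chain in $\mathbb R^{2T}$. Pad it with zeros to dimension $d-1$, and apply Lemma 6 with $\delta=cT^{-\alpha/2}$. ∎

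## VII. Conclusion

We determined how far a growing constraint set can move the minimizer of a fixed convex cost when the constraint functions are smooth and strongly convex. The worst-case exponent is $1-\frac1\pi\arcsin(1/\sqrt\kappa)$. It is also the exponent of the minimax regret against fixed convex preferences. A safe player with first-order feedback attains this exponent, and a player who knows every constraint in advance cannot improve it.

Three questions remain open: (a) whether the factor $(\log T)^{\alpha/2}$ is needed when the sets grow but the functions do not decrease, (b) what the exact exponent is in a given dimension, such as $d=2$, and (c) how the best constants depend on $\kappa$.

## References

[1] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

[2] S. Hutchinson and M. Alizadeh, "Safe online convex optimization with first-order feedback," in *American Control Conference*, 2024.

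[3] S. Chaudhary and D. Kalathil, "Safe online convex optimization with unknown linear safety constraints," in *AAAI*, 2022.

[4] S. Hutchinson and M. Alizadeh, "Constrained online convex optimization with Polyak feasibility steps," in *ICML*, 2025.

[5] B. Hamoud, I. Usmanova, and K. Y. Levy, "Safety in the face of adversity: Achieving zero constraint violation in online learning with slowly changing constraints," in *AISTATS*, 2025.

[6] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Machine Learning*, vol. 80, 2010.

[7] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *NeurIPS*, 2018.

[8] Z. Zhang, A. Cutkosky, and I. C. Paschalidis, "Unconstrained dynamic regret via sparse coding," in *NeurIPS*, 2023.

[9] A. Jacobsen, A. Rudi, F. Orabona, and N. Cesa-Bianchi, "Dynamic regret reduces to kernelized static regret," in *NeurIPS*, 2025.

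[10] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, 1991.

[11] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *SODA*, 2020.

[12] D. Sarkar and A. Chakrabartty, "Nested convex-body chasing for online optimization with evolving feasible sets," arXiv:2608.29074, 2026.

[13] G. Antonelli and R. Young, "Vertical curves and vertical fibers in the Heisenberg group," arXiv preprint, 2024.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, 2017.

[15] C. Lubich, "Discretized fractional calculus," *SIAM Journal on Mathematical Analysis*, vol. 17, 1986.

[16] O. Bousquet and M. K. Warmuth, "Tracking a small set of experts by mixing past posteriors," *Journal of Machine Learning Research*, vol. 3, 2002.

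[17] A. Auslender, R. Shefi, and M. Teboulle, "A moving balls approximation method for a class of smooth constrained minimization problems," *SIAM Journal on Optimization*, vol. 20, 2010.

[18] J. von Neumann and I. J. Schoenberg, "Fourier integrals and metric geometry," *Transactions of the American Mathematical Society*, vol. 50, 1941.

[19] S. N. Afriat, "The construction of utility functions from expenditure data," *International Economic Review*, vol. 8, 1967.

## Appendix

### A. Proof of Theorem 4

We take a helix with a fixed number of points and repeatedly replace each point by a small copy of the whole. This lengthens the chain without increasing its dimension.

*Proof:* *Base configuration.* Choose $\alpha_1\in(\alpha,\alpha')$ so close to $\alpha$ that $\chi_1:=\cot(\pi\alpha_1/2)$ satisfies $\chi=(1+2\epsilon)\chi_1$ with $\epsilon\in(0,1]$. Apply Lemma 5 with condition number $1+\chi_1^2$. It gives unit vectors $w_1,\dots,w_N$ such that, for $j<l$ and $\Delta w=w_l-w_j$,

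$$\chi_1\operatorname{Im}(w_j^*w_l)-\tfrac12\|\Delta w\|^2\ge\gamma:=c_1N^{-\alpha_1},$$

where $c_1$ does not depend on $N$. Multiplying by $1+2\epsilon$ gives

$$\langle w_j,\xi\Delta w\rangle\ge\gamma+\epsilon\|\Delta w\|^2. \tag{12}$$

Define $\lambda>0$ by $\lambda^2:=\epsilon\gamma/(27\kappa)$. Fix $N\ge2$ so large that $N^{-\alpha'}\le\lambda^2\le1/(16\kappa)$.

*Recursion.* For $v=(z,y)$ and $v'=(z',y')$ in $\mathbb C^N\times\mathbb R$, define

$$\begin{aligned}
A(v,v')&:=y'-y+\langle z,\xi(z'-z)\rangle,\\
S(v,v')&:=A(v,v')-\tfrac\epsilon4\|z'-z\|^2,\\
F_j(v)&:=\big(w_j+\lambda z,\ \lambda^2y-\lambda\langle w_j,\xi z\rangle\big).
\end{aligned}$$

Each $F_j$ maps $\mathcal K:=\{\|z\|\le2,\ |y|\le1\}$ into itself, and $|A|\le10\kappa$ on $\mathcal K\times\mathcal K$. Direct expansion gives

$$S(F_jv,F_jv')=\lambda^2S(v,v'). \tag{13}$$

For $j<l$ and $v,v'\in\mathcal K$, expansion and (12) give

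$$\begin{aligned}
A(F_jv,F_lv')&=\langle w_j,\xi\Delta w\rangle+\lambda\big(\langle z,\xi\Delta w\rangle-\langle\Delta w,\xi z'\rangle\big)+\lambda^2A(v,v')\\
&\ge\gamma+\epsilon\|\Delta w\|^2-4\sqrt\kappa\,\lambda\|\Delta w\|-10\kappa\lambda^2\\
&\ge\gamma+\tfrac\epsilon2\|\Delta w\|^2-18\kappa\lambda^2/\epsilon.
\end{aligned}$$

The first components of $F_jv$ and $F_lv'$ are at squared distance at most $2\|\Delta w\|^2+32\lambda^2$. Hence

$$S(F_jv,F_lv')\ge\gamma-26\kappa\lambda^2/\epsilon\ge\lambda^2. \tag{14}$$

Let $m:=\lceil\log_NT\rceil$. List the points $F_{j_1}\circ\dots\circ F_{j_m}(0)$ in lexicographic order of $(j_1,\dots,j_m)$, and call the first $T$ of them $v_t=(z_t,y_t)$. For $s<t$, apply (13) along the common prefix of the two index strings and (14) at their first difference. This gives

$$S(v_s,v_t)\ge\lambda^{2m}\ge(NT)^{-\alpha'}. \tag{15}$$

*The chain.* Let $\tau^2:=\epsilon\chi^2/(26\kappa)$, and define vectors in $\mathbb R^{2N+1}$ by

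$$u_t:=(\tau\xi z_t,\ \tau^2y_t),\qquad a_t:=(\tau z_t,\ 1).$$

Then $\|a_t\|\le2$. Writing $A:=A(v_s,v_t)$, we have $A_{st}=\tau^2A\ge\tau^2(NT)^{-\alpha'}$.

Inequality (5) reduces to $\tau^2(\Delta y)^2\le2\chi^2A$. To check it, note that $|\Delta y|\le A+2\sqrt\kappa\|\Delta z\|$ by the definition of $A$. Also $A\le10\kappa$, and $\|\Delta z\|^2\le4A/\epsilon$ by (15). Therefore

$$(\Delta y)^2\le2A^2+8\kappa\|\Delta z\|^2\le52\kappa A/\epsilon=2\chi^2A/\tau^2.$$

So $(u_t,a_t)$ is a $\kappa$-chain. Lemma 6 with $\delta^2=\tau^2(NT)^{-\alpha'}/3$ proves the theorem in dimension $d=2N+2$. ∎
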